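# CRITICAL LEVERAGE FOR BOOTSTRAPPING F-TESTS IN HIGH DIMENSIONAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Mammen (1993) proved that the wild bootstrap calibrates the F-test of $r$ restrictions on $p$ coefficients in a heteroscedastic linear model when $p\sqrt r/n\to0$, under moment and growth conditions. We show that this rate is sharp, and we determine how far any other method can go in terms of the maximal leverage of the design. The errors are independent and centered, with variances bounded below and sixth moments bounded above. Critical values are required to be valid for every value of the regression parameter. If $r\to\infty$ and the leverage is at most a constant below $1/3$, an asymptotically exact critical value can be computed from the residuals. For a design with leverage $1/3$, no data dependent critical value is both asymptotically exact at a level $\alpha\ne1/2$ and within $O_P(r^{-1/2})$ of the statistic. If the leverages of the tested part of the design tend to zero, the threshold for estimating the distribution is $1/2$.

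*Key words and phrases.* Wild bootstrap, F-test, heteroscedasticity, leverage points, lower bounds.

## 1. Introduction.

This paper studies the limits of resampling for F-tests with many regressors, many restrictions and unequal error variances. The model is

$$Y_i=X_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The design matrix $\mathbf X$ has $p<n$ linearly independent columns. It is nonrandom unless stated otherwise. For a fixed constant $L$ we assume that

$$\varepsilon_1,\dots,\varepsilon_n\text{ are independent},\qquad E\varepsilon_i=0,\qquad \sigma_i^2=E\varepsilon_i^2\ge1/L,\qquad E\varepsilon_i^6\le L. \tag{1.2}$$

The design, the parameter and the error laws may change with $n$. Limits are taken along arbitrary sequences of these objects, so all convergence statements are uniform.

Let $H$ be the projection onto the column space of $\mathbf X$. Put $M=I-H$, $\hat\varepsilon=M\mathbf Y$ and $s^2=\|\hat\varepsilon\|^2/(n-p)$. The hypothesis is a subspace $\mathbf H_0\subset\mathbf R^p$ of codimension $r\ge1$. Let $\Pi$ be the projection onto the orthogonal complement of $\mathbf X\mathbf H_0$ in $\mathbf X\mathbf R^p$. The F-statistic and its version centered at the true parameter are

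$$T=\frac{\|\Pi\mathbf Y\|^2}{rs^2},\qquad T^0=\frac{\|\Pi\varepsilon\|^2}{rs^2}. \tag{1.3}$$

They coincide on $\mathbf H_0$. Ratios with denominator zero are set to zero. The leverages are $h_i=H_{ii}$, and those of the tested part are $\pi_i=\Pi_{ii}$. Their maxima $h$ and $\pi$ satisfy $p/n\le h$ and $r/n\le\pi\le h$.

Fix $0<\alpha<1$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$. A critical value $\hat t$ is any function of the data, possibly randomized. We call it *exact* if

$$P(T^0>\hat t)\to\alpha, \tag{1.4}$$

and *tight* if

$$\sqrt r\,(T^0-\hat t)=O_P(1). \tag{1.5}$$

Both properties are required for all $\beta\in\mathbf R^p$. Thus (1.4) gives the level of the test and also the coverage of the associated confidence ellipsoid. Property (1.5) says that $\hat t$ varies on the same scale as $T^0$. It excludes choosing at random between a very small and a very large number.

WILD BOOTSTRAP. Draw i.i.d. multipliers $U_i$ from a fixed law with mean 0, variance 1 and finite fourth moment. Compute $T^W$ from the errors $\varepsilon_i^W=\hat\varepsilon_iU_i$ as $T^0$ is computed from $\varepsilon$, including the denominator. Use the conditional $(1-\alpha)$-quantile of $T^W$ as critical value.

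The method goes back to Wu (1986) and Liu (1988). Mammen (1993, Theorem 4) proved that it estimates the law of $T^0$ consistently for every $\beta$. He assumed an i.i.d. design with moment conditions, $p^{1+\delta}/n\to0$ for some $\delta>0$, and

$$p\sqrt r/n\to0. \tag{1.6}$$

His assumptions force $h\to0$, and he left open the treatment of increasing dimension together with leverage points. We show that (1.6) cannot be weakened for the wild bootstrap. For general procedures it is replaced by a bound on $h$, whose sharp value we find.

For bounded $r$, Cattaneo, Jansson and Newey (2018) obtained valid inference with leverage below $1/2$. They used the unbiased variance estimates of Hartley, Rao and Kiefer (1969) and Rao (1970). Li (2025) gives a modified wild bootstrap for one coefficient with many controls. Heteroscedastic one-way layouts with many cells were treated by Akritas and Papadatos (2004).

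The closest work is Anatolyev and Sølvsten (2023), which builds on Kline, Saggio and Sølvsten (2020). They calibrate the F-test with many restrictions when the design stays well conditioned after deletion of any three observations. This covers leverage bounded by a constant below $1/3$, and many other designs as well. However, their critical value is not a function of the residuals, and their theory restricts the growth of $\max_i|X_i^T\beta|$. When their design condition fails, they use a conservative modification. They also ask whether resampling methods can be corrected in this setting.

We follow their plan of estimating the mean of the numerator and then the variance of the recentered numerator. Our estimates use only the residuals, so that $\beta$ is unrestricted, as in Mammen's theorem. They are limits of iterated wild bootstrap bias corrections. The main tool is a sharp inequality for quartic forms on the residual space. Our lower bound shows that at leverage $1/3$ the loss of exactness is unavoidable, even for bounded means.

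Section 2 contains the example for the wild bootstrap. Section 3 treats the case $\pi\to0$. The main results, for $r\to\infty$ without a condition on $\pi$, are in Section 4. All proofs are collected in Section 5.

## 2. Failure of the wild bootstrap.

In this section the design is random. Let $1\le r\le p/4$. Let $g_i$, $\xi_i$ and $\zeta_i$ be independent and uniform on $\{1,2\}$, $\{-1,1\}^{p-2r}$ and $\{-1,1\}^r$, respectively. Put

$$X_i=\big(\xi_i,\ \sqrt2\,I(g_i=1)\zeta_i,\ \sqrt2\,I(g_i=2)\zeta_i\big). \tag{2.1}$$

Given the design, the errors are independent centered normal variables with variances $\sigma_i^2=2g_i-1$. The hypothesis is that the last $r$ coefficients vanish. Here $EX_iX_i^T=I$ and the $X_i$ are uniformly sub-Gaussian, so all moment conditions of Mammen's theorem hold.

**THEOREM 1.** *In this model assume that $p^{1+\delta}/n\to0$ for a fixed $\delta>0$, and that*

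$$\lambda_n=(p-2r)\sqrt r/n\to\lambda\in(0,\infty].$$

*Then the rejection probability of the wild bootstrap test on $\mathbf H_0$ converges to*

$$1-\Phi\big(z_\alpha-\lambda/\sqrt{18}\big)>\alpha .$$

*The same holds if $\hat\varepsilon_i$ is replaced by $(1-h_i)^{-a}\hat\varepsilon_i$ for a fixed $a\ge0$.*

The quantity $\lambda_n$ is within a factor 2 of the left side of (1.6). For $r$ proportional to $p$, the test therefore fails at $p\asymp n^{2/3}$, and beyond that order its level tends to 1. The usual leverage adjustments $a=1/2$ and $a=1$ do not help. The reason is that each squared residual mixes its own variance with the variances of the other observations.

## 3. Estimating the distribution: leverage 1/2.

The mixing can be undone. Let $\circ$ denote the entrywise product, and put $N=M\circ M$. Then $E\hat\varepsilon_i^2=\sum_jN_{ij}\sigma_j^2$. Since $H\circ H$ is positive semidefinite,

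$$N=\operatorname{diag}(1-2h_i)+H\circ H\ \succeq\ \operatorname{diag}(1-2h_i). \tag{3.1}$$

For $h<1/2$ this gives the classical unbiased estimates $\hat\sigma_i^2=\sum_j(N^{-1})_{ij}\hat\varepsilon_j^2$.

CORRECTED BOOTSTRAP. Draw a standard normal vector $g\in\mathbf R^n$ and put

$$\hat T=\frac1{rs^2}\sum_i\hat\sigma_i^2(\Pi g)_i^2 .$$

If all $\hat\sigma_i^2$ are nonnegative, the sum has the law of a wild bootstrap numerator with normal errors of these variances. The definition also makes sense if some are negative. We write $\mathscr L^*$ for the conditional law given the data and $d_\infty$ for the Kolmogorov distance.

**THEOREM 2.** (i) *Assume (1.1), (1.2), $\pi\to0$ and $h\le h_0$ for a fixed $h_0<1/2$. Then, for bounded or unbounded $r$,*

$$d_\infty\big(\mathscr L^*(\hat T),\mathscr L(T^0)\big)\to0\quad\text{in probability},$$

*and the conditional $(1-\alpha)$-quantile of $\hat T$ is exact and tight.*

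(ii) *Fix $1/2<h_0<1$ and a sequence $r=o(n)$. For even $n$ there are designs and hypotheses with $h=h_0$ and $\pi\to0$ for which no estimate of $\mathscr L(T^0)$ is consistent in $d_\infty$ for all $\beta$ and all independent centered normal errors with variances in $[1/2,2]$.*

Part (i) extends the range of Cattaneo, Jansson and Newey (2018) to unbounded $r$. It can be applied conditionally to a random design. In Mammen's setting $\pi\le h\to0$ in probability. So if (1.2) holds conditionally, the corrected bootstrap is exact without (1.6).

## 4. Exact critical values: leverage 1/3.

The condition $\pi\to0$ fails if $r$ is proportional to $n$, or if the tested regressors have leverage points. The error in estimating the mean of $\|\Pi\varepsilon\|^2$ can then be as large as its standard deviation, and it has to be taken into account. Put

$$w=N^{-1}(\pi_1,\dots,\pi_n)^T,\qquad \hat m=\sum_iw_i\hat\varepsilon_i^2,\qquad B=\Pi-M\operatorname{diag}(w)M .$$

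The matrix $B$ has zero diagonal. Hence

$$Q=\|\Pi\varepsilon\|^2-\hat m=\varepsilon^TB\varepsilon$$

has mean zero and variance

$$V=\sum_{i\ne j}D_{ij}\sigma_i^2\sigma_j^2,\qquad D=2B\circ B. \tag{4.1}$$

So products of variances must be estimated. For a symmetric $n\times n$ matrix $A$ define

$$f_A(e)=\sum_{i,j}A_{ij}e_i^2e_j^2,\qquad \mathcal G(A)_{ij}=\sum_{k,l}A_{kl}\big(M_{ik}^2M_{jl}^2+2M_{ik}M_{il}M_{jk}M_{jl}\big).$$

Expansion of the fourth moments gives

$$Ef_A(\hat\varepsilon)=\sum_{i\ne j}\mathcal G(A)_{ij}\sigma_i^2\sigma_j^2+\frac13\sum_i\mathcal G(A)_{ii}E\varepsilon_i^4 . \tag{4.2}$$

The map $\mathcal G$ is self-adjoint for $\langle A,A'\rangle=\operatorname{tr}(AA')$. The next theorem is the fourth order counterpart of (3.1).

**THEOREM 3.** *Let $H$ be any orthogonal projection with diagonal elements $h_i\le1/3$. Then for every symmetric $A$,*

$$\langle A,\mathcal G(A)\rangle\ \ge\ \sum_{i,j}(1-3h_i)(1-3h_j)A_{ij}^2 . \tag{4.3}$$

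The constant 3 cannot be lowered. Take three observations with a common mean, so that $h_i=1/3$. Let $A_{ii}=1$ and $A_{ij}=-1$ for $i\ne j$. Then $f_A$ factors as in Heron's formula:

$$f_A(e)=-(e_1+e_2+e_3)(-e_1+e_2+e_3)(e_1-e_2+e_3)(e_1+e_2-e_3).$$

It vanishes on the residual space, and so $\mathcal G(A)=0$.

For $h<1/3$, Theorem 3 allows us to define

$$A=\mathcal G^{-1}(D),\qquad \hat V=f_A(\hat\varepsilon),\qquad \hat t=\frac{\hat m+z_\alpha\max(\hat V,0)^{1/2}}{rs^2}. \tag{4.4}$$

**THEOREM 4.** *Assume (1.1), (1.2) and $h\le h_0$ for a fixed $h_0<1/3$. Then*

$$E\hat V=V,\qquad E(\hat V/V-1)^2\le C/r, \tag{4.5}$$

*where $C$ depends only on $L$ and $h_0$. If $r\to\infty$, the critical value (4.4) is exact and tight.*

There is no other condition on the design, and none on $\beta$. The errors need not be symmetric. The matrix $A$ solves a positive definite linear system, so $\hat t$ can be computed in polynomial time.

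The estimates have a resampling interpretation. For random signs $U_i$ put $\mathcal Tf(e)=Ef(M(U\circ e))$. Then $\mathcal Tf(\hat\varepsilon)$ is the wild bootstrap mean of $f$, evaluated at the bootstrap residuals. We show in Section 5 that for $h<1/3$,

$$\hat V=\sum_{k\ge0}\big[(I-\mathcal T)^kf_D\big](\hat\varepsilon), \tag{4.6}$$

with geometric convergence of ratio at most $1-(1-3h)^2/3$. The first term is the plug-in estimate of $V$. The later terms are iterated bootstrap bias corrections in the sense of Hall and Martin (1988). The same series, started from $\sum_i\pi_ie_i^2$, gives $\hat m$.

We now show that the threshold $1/3$ applies to every procedure. Consider the one-way layout with $p$ cells of three independent observations,

$$Y_{ga}\sim\operatorname{Bernoulli}(\beta_g),\qquad g=1,\dots,p,\quad a=1,2,3,\qquad \tfrac14\le\beta_g\le\tfrac34 . \tag{4.7}$$

Let $\mathbf H_0=\{\beta:\beta_1=\dots=\beta_r=0\}$. All leverages equal $1/3$, and (1.2) holds with $L=6$.

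**THEOREM 5.** *Let $r\to\infty$, $r\le p$ and $\alpha\ne1/2$. No critical value, randomized or not, satisfies both (1.4) and (1.5) for all parameters in (4.7).*

Theorem 5 concerns validity for all $\beta$, as is needed for confidence ellipsoids. For a critical value computed from $\hat\varepsilon$, this is the same as validity on $\mathbf H_0$, because $T^0$ and $\hat\varepsilon$ depend only on the errors. Thus no tight critical value based on these residuals gives an exact F-test under (1.2) with $L\ge6$. The theorem does not cover tests that use restricted residuals and are calibrated only on $\mathbf H_0$.

Conservative inference remains possible between the two thresholds. If $r\to\infty$ and $h\le h_0<1/2$, the proof of Theorem 4 still gives asymptotic normality of $Q/\sqrt V$. Replacing $\hat V$ by the upper bound $L^{2/3}\sum_{i,j}D_{ij}$ then yields a tight, conservative critical value.

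TABLE 1. *Ranges of validity under the assumptions of the respective theorems.*

| Problem | Works for | Counterexample |
|---|---|---|
| Wild bootstrap, i.i.d. design | $p\sqrt r/n\to0$ (Mammen) | $p\sqrt r/n\not\to0$ |
| Estimating $\mathscr L(T^0)$ when $\pi\to0$ | $h\le h_0<1/2$ | every fixed $h\in(1/2,1)$ |
| Exact, tight critical value when $r\to\infty$ | $h\le h_0<1/3$ | $h=1/3$ |

The thresholds refer to the worst design with a given leverage. Particular designs can allow more. We do not treat $h=1/2$ in Theorem 2, or leverages that approach a threshold from below.

## 5. Proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. Constants $c,C>0$ do not depend on $n$. Put $\Sigma=\operatorname{diag}(\sigma_i^2)$. Write $\Pi=\Gamma\Gamma^T$ with $\Gamma^T\Gamma=I_r$, and let

$$\Omega=\Gamma^T\Sigma\Gamma,\qquad m=\frac1r\sum_i\pi_i\sigma_i^2,\qquad \bar m=\frac1{n-p}\sum_i(1-h_i)\sigma_i^2 .$$

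**LEMMA 1.** *Let $\eta_i$ be independent, with mean 0, variance 1 and uniformly bounded fourth moments. Let $G$ be symmetric.*

(a) $\operatorname{var}(\eta^TG\eta)\le C\|G\|_F^2$.

(b) *If $G$ has zero diagonal and $\max_i\sum_jG_{ij}^2=o(\|G\|_F^2)$, then $d_\infty(\mathscr L(\eta^TG\eta),\mathscr L(g^TGg))\to0$ for standard normal $g$.*

(c) *If $G$ has zero diagonal and $\|G\|=o(\|G\|_F)$, then $\eta^TG\eta/(\sqrt2\|G\|_F)$ is asymptotically standard normal.*

PROOF. The variance is $2\sum_{i\ne j}G_{ij}^2+\sum_iG_{ii}^2\operatorname{var}(\eta_i^2)$, which gives (a). Part (b) is the degree 2 case of the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010, Theorem 2.1). Part (c) follows from (b) by diagonalizing $G$; see also de Jong (1987). □

**LEMMA 2.** *Assume (1.2).*

(a) *The covariance matrix of $(\hat\varepsilon_i^2)_{i\le n}$ has operator norm at most $C$.*

(b) *Let $\eta$ be a random vector whose covariance matrix has operator norm at most $C$, and put $\Delta=\Gamma^T\operatorname{diag}(\eta-E\eta)\Gamma$. Then $E\|\Delta\|_F^2+E(\operatorname{tr}\Delta)^2\le Cr\pi$.*

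(c) *If $p\le n/2$, then $s^2=\bar m+O_P(n^{-1/2})$.*

PROOF. We have $\sum_ia_i\hat\varepsilon_i^2=\varepsilon^TM\operatorname{diag}(a)M\varepsilon$, so Lemma 1(a) gives (a) and (c). For (b) note that $E\|\Delta\|_F^2=\operatorname{tr}[(\Pi\circ\Pi)\operatorname{cov}(\eta)]$ and $\operatorname{tr}\Delta=\sum_i\pi_i(\eta_i-E\eta_i)$. Since $\Pi\circ\Pi\succeq0$, both expectations are at most $C\sum_i\pi_i^2\le Cr\pi$. □

**PROOF OF THEOREM 1.** Put $\kappa=p/n$ and $\kappa'=(p-2r)/n$, so that $\kappa/2\le\kappa'\le\kappa\to0$. The assumptions imply $r\ge n^c$ for large $n$.

Covariance concentration for sub-Gaussian vectors [Vershynin (2018), Theorem 4.7.1] gives, in probability and in operator norm,

$$S=\frac1n\sum_iX_iX_i^T=I+o(1),\qquad S_\sigma=\frac1n\sum_i\sigma_i^2X_iX_i^T=\operatorname{diag}(2I_{p-2r},I_r,3I_r)+o(1).$$

Also $n^{-1}\sum_i\sigma_i^2\to2$. By passing to subsequences we may condition on designs for which these limits hold.

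Since $\|X_i\|^2=p$, we have uniformly in $i$

$$h_i=\kappa+o(\kappa),\qquad \sum_jH_{ij}^2\sigma_j^2=\frac1nX_i^TS^{-1}S_\sigma S^{-1}X_i=\kappa\sigma_i^2+\kappa'(2-\sigma_i^2)+o(\kappa).$$

The statistic $T^W$ is scale invariant, so we may use the residuals

$$e_i=[1+(2a-1)\kappa]^{-1/2}(1-h_i)^{-a}\hat\varepsilon_i .$$

From $E\hat\varepsilon_i^2=(1-2h_i)\sigma_i^2+\sum_jH_{ij}^2\sigma_j^2$ we get, uniformly in $i$,

$$Ee_i^2=\sigma_i^2+\kappa'(2-\sigma_i^2)+o(\kappa). \tag{5.1}$$

Let $J$ consist of the last $r$ columns of $I_p$. We may take $\Gamma=n^{-1/2}\mathbf XS^{-1}J(J^TS^{-1}J)^{-1/2}$. Hence $\|\Omega-3I\|\to0$, $m\to3$ and $\bar m\to2$. The numerator $\|\Pi\varepsilon\|^2$ is a weighted sum of $\chi_1^2$ variables, with the eigenvalues of $\Omega$ as weights. With Lemma 2(c) this gives

$$\sqrt r\,(T^0-m/\bar m)\Rightarrow\mathcal N(0,9/2). \tag{5.2}$$

Define $m^*$ and $\bar m^*$ like $m$ and $\bar m$, with $e_i^2$ in place of $\sigma_i^2$. By (5.1) and Lemma 2,

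$$m^*-m=-\kappa'(1+o(1))+o_P(r^{-1/2}),\qquad \bar m^*-\bar m=o(\kappa')+o_P(r^{-1/2}).$$

Therefore

$$\sqrt r\,(m^*/\bar m^*-m/\bar m)=-\lambda_n(1/2+o_P(1))+o_P(1). \tag{5.3}$$

Now condition on the data. The diagonal part of the bootstrap numerator has variance at most $C\sum_i\pi_i^2e_i^4=o_P(r)$. The off-diagonal part has matrix $G=(e_ie_j\Pi_{ij}I(i\ne j))$. By (5.1) and Lemma 2(b),

$$\|G\|_F^2=\|\Gamma^T\operatorname{diag}(e_i^2)\Gamma\|_F^2-\sum_i\pi_i^2e_i^4=9r+o_P(r).$$

The $e_i$ are normal with bounded variances, so $\|G\|\le\max_ie_i^2=O_P(\log n)=o_P(\sqrt r)$. The bootstrap version of $s^2$ has mean $\bar m^*$ and variance at most $Cn^{-2}\sum_{i,j}M_{ij}^2e_i^2e_j^2=O_P(1/n)$.

By Lemma 1(c), the conditional law of $\sqrt r(T^W-m^*/\bar m^*)$ converges in probability to $\mathcal N(0,9/2)$. Together with (5.2) and (5.3) this proves the theorem, because $(\lambda/2)/\sqrt{9/2}=\lambda/\sqrt{18}$. □

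**PROOF OF THEOREM 2.** (i) Let $\tilde g=\Gamma^Tg$ and $R=r^{-1/2}(\tilde g^T\Omega\tilde g-rm)$. The eigenvalues of $\Omega$ are bounded away from 0 and $\infty$. It suffices to consider subsequences along which $r$ is constant or tends to infinity, and $m$, $\bar m$ and the law of $R$ converge. The limit law of $R$ is a shifted weighted $\chi^2$ law or a nondegenerate normal law. Its distribution function is continuous, and strictly increasing on the support.

The diagonal part of $\varepsilon^T\Pi\varepsilon$ has variance at most $Cr\pi=o(r)$, and this also holds for normal errors with the same variances. The off-diagonal part of $(\sigma_i\sigma_j\Pi_{ij})$ has squared Frobenius norm at least $cr(1-\pi)$. Its squared row norms are at most $C\pi$. By Lemma 1(b), $r^{-1/2}(\|\Pi\varepsilon\|^2-rm)$ has the same limit law as $R$.

The numerator of $\hat T$ is $\tilde g^T\hat\Omega\tilde g$, where $\hat\Omega=\Gamma^T\operatorname{diag}(\hat\sigma_i^2)\Gamma$. By (3.1) and Lemma 2(a), the vector $(\hat\sigma_i^2)$ has a covariance matrix of bounded norm. So Lemma 2(b) gives

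$$E\big[\tilde g^T(\hat\Omega-\Omega)\tilde g\big]^2=2E\|\hat\Omega-\Omega\|_F^2+E[\operatorname{tr}(\hat\Omega-\Omega)]^2=o(r).$$

Finally $s^2=\bar m+o_P(r^{-1/2})$, because $r/n\le\pi\to0$. Hence $\sqrt r(\bar mT^0-m)$ and, conditionally in probability, $\sqrt r(\bar m\hat T-m)$ have the limit law of $R$. This proves (i).

(ii) Let $n=2p$ and

$$Y_{g1}=\sqrt{h_0}\,\beta_g+\varepsilon_{g1},\qquad Y_{g2}=\sqrt{1-h_0}\,\beta_g+\varepsilon_{g2},\qquad g=1,\dots,p.$$

Then $h=h_0$. Let $\mathbf H_0$ state that the sums of $\beta_g$ over $r$ disjoint blocks of $\lfloor p/r\rfloor$ indices vanish. Then $\pi\le1/\lfloor p/r\rfloor\to0$.

We compare normal errors with variances $(1,1)$ in each pair to normal errors with variances $(1+h_0,h_0)$. The data are equivalent to $(\hat\beta,e)$, where $\hat\beta$ is the least squares estimate and $e_g=\sqrt{1-h_0}\,\varepsilon_{g1}-\sqrt{h_0}\,\varepsilon_{g2}$. In both models $e$ is standard normal. The variance of $\hat\beta_g$ is 1 in the first model and $2h_0$ in the second. So $\|\Pi\varepsilon\|^2$ is distributed as $\chi_r^2$ or as $2h_0\chi_r^2$, and $s^2=1+o_P(r^{-1/2})$. The two values of $P(T^0\le1)$ differ by

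$$P\big(r/(2h_0)<\chi_r^2\le r\big)+o(1),$$

which is bounded away from zero. These values do not depend on $\beta$.

Give $\beta$ the prior $\mathcal N(0,n^4I)$. In either model the total variation distance between the laws of $(\hat\beta,e)$ and $(\beta,e)$ is at most $n^{-2}E\|\hat\beta-\beta\|\to0$. The law of $(\beta,e)$ is the same in both models. A consistent estimate of $P(T^0\le1)$ would distinguish them, which is impossible. □

**PROOF OF THEOREM 3.** For an orthogonal projection $P$, let $F^P$ be the symmetric tensor of the quartic form $e\mapsto f_A(Pe)$. Its entries are given by

$$3F^P_{abcd}=\sum_{k,l}A_{kl}\big(P_{ka}P_{kb}P_{lc}P_{ld}+P_{ka}P_{kc}P_{lb}P_{ld}+P_{ka}P_{kd}P_{lb}P_{lc}\big). \tag{5.4}$$

Squaring and summing gives

$$q_P:=3\|F^P\|_F^2=\operatorname{tr}\big[A(P\circ P)A(P\circ P)\big]+2\sum_{i,j,k,l}A_{ij}A_{kl}P_{ik}P_{kj}P_{jl}P_{li}. \tag{5.5}$$

In particular $q_M=\langle A,\mathcal G(A)\rangle$. We will express $q_M$ through $q_H$ and terms that involve one row of $A$ at a time.

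Write the $i$th column of $H$ as $x_i=\sqrt{h_i}\,u_i$, with a unit vector $u_i$ in the range of $H$. Put $c_{ij}=(u_i^Tu_j)^2$. Since $\sum_jx_jx_j^T=H$,

$$\sum_jh_jc_{ij}=1 . \tag{5.6}$$

Define

$$d_i=A_{ii},\qquad y_i=\sum_jh_jc_{ij}A_{ij},\qquad \phi_i=\sum_{j,k}h_jc_{ij}\,h_kc_{ik}\,A_{jk},\qquad \gamma_i=1-3h_i\ge0 .$$

**LEMMA 3.** *If all $h_i\le1/3$, then*

$$q_M\ge\sum_{i,j}(1-2h_i)(1-2h_j)A_{ij}^2+\sum_i\big[4(1-2h_i)d_iy_i+\gamma_i(d_i-y_i)^2+3h_i\phi_i^2\big].$$

PROOF. Put $Z_i=\sum_jA_{ij}x_jx_j^T$, and let $b_i$ be the vector with entries $A_{ij}H_{ij}$. Then $y_i=u_i^TZ_iu_i$ and $Hb_i=Z_ix_i$.

By (3.1), the trace in (5.5) for $P=M$ equals

$$\sum_{i,j}(1-2h_i)(1-2h_j)A_{ij}^2+2\sum_i(1-2h_i)\|Z_i\|_F^2+\operatorname{tr}\big[A(H\circ H)A(H\circ H)\big].$$

In the fourfold sum in (5.5), insert $M=I-H$ on each edge of the cycle $i,k,j,l$. According to the edges that carry $H$, the contributions are as follows:

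- no edge gives $\sum_id_i^2$;
- one edge gives $-4\sum_ih_id_i^2$;
- two adjacent edges give $4\sum_ih_id_iy_i$;
- two opposite edges give $2\sum_i\|b_i\|^2$;
- three edges give $-4\sum_i\|Hb_i\|^2$;
- four edges give the fourfold sum for $P=H$.

Using $\|b_i\|^2=\|Hb_i\|^2+\|Mb_i\|^2$, we obtain

$$q_M=\sum_{i,j}(1-2h_i)(1-2h_j)A_{ij}^2+\sum_i\ell_i+q_H,$$

where

$$\ell_i=2(1-2h_i)\|Z_i\|_F^2-4h_i\|Z_iu_i\|^2+4\|Mb_i\|^2+2(1-4h_i)d_i^2+8h_id_iy_i .$$

Since $Z_i$ is symmetric, $\|Z_i\|_F^2\ge2\|Z_iu_i\|^2-y_i^2$. Also $\|Z_iu_i\|^2\ge y_i^2$. So the first two terms of $\ell_i$ are together at least

$$4\gamma_i\|Z_iu_i\|^2-2(1-2h_i)y_i^2\ge2(1-4h_i)y_i^2 .$$

The $i$th coordinate of $Mb_i$ is $h_i(d_i-y_i)$. The Cauchy–Schwarz inequality therefore gives $\|Mb_i\|^2\ge h_i^2(d_i-y_i)^2/(1-h_i)$. Hence

$$\begin{aligned}\ell_i&\ge2(1-4h_i)(d_i^2+y_i^2)+8h_id_iy_i+\frac{4h_i^2}{1-h_i}(d_i-y_i)^2\\&=4(1-2h_i)d_iy_i+\frac{2(1-2h_i)}{1-h_i}\,\gamma_i(d_i-y_i)^2 .\end{aligned}$$

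The last fraction is at least 1. Finally,

$$\|F^H\|_F^2=\sum_i\|F^H(x_i,\cdot,\cdot,\cdot)\|_F^2\ge\sum_ih_iF^H(u_i,u_i,u_i,u_i)^2=\sum_ih_i\phi_i^2 .\qquad□$$

**LEMMA 4.** *We have*

$$\sum_{i,j}h_ih_jA_{ij}^2+3\sum_ih_i\phi_i^2\ge\sum_ih_i^2(d_i-3y_i)^2 .$$

PROOF. Put $\tilde A_{ij}=\sqrt{h_ih_j}A_{ij}$ and $K_{ij}=\sqrt{h_ih_j}\,c_{ij}$. The matrix $K$ is the Gram matrix of the $\sqrt{h_i}\,u_iu_i^T$, so $K\succeq0$. By (5.6), for every vector $v$,

$$v^TKv\le\frac12\sum_{i,j}c_{ij}(h_jv_i^2+h_iv_j^2)=\|v\|^2 .$$

Thus $R=I-K$ satisfies $0\preceq R\preceq I$, and $R_{ii}=1-h_i$.

The $i$th diagonal elements of $\tilde A$, $\tilde AK$ and $K\tilde AK$ are $h_id_i$, $h_iy_i$ and $h_i\phi_i$. Put

$$\theta_i=h_i(d_i-3y_i)/2,\qquad \Theta=\operatorname{diag}(\theta_i),\qquad G=3R\Theta R-\Theta .$$

Then

$$\langle\tilde A,G\rangle=\sum_i\theta_ih_i(2d_i-6y_i+3\phi_i)=\sum_i(4\theta_i^2+3h_i\theta_i\phi_i).$$

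Because $\|R\|\le1$,

$$\|R\Theta R\|_F^2\le\|R^{1/2}\Theta R^{1/2}\|_F^2=\operatorname{tr}(\Theta R\Theta R)\le\|R^{1/2}\Theta\|_F^2=\sum_i(1-h_i)\theta_i^2 .$$

It follows that

$$\|G\|_F^2\le\sum_i\theta_i^2+3\operatorname{tr}(\Theta R\Theta R)\le\sum_i(4-3h_i)\theta_i^2 .$$

The inequality $\|\tilde A\|_F^2\ge2\langle\tilde A,G\rangle-\|G\|_F^2$ now gives

$$\|\tilde A\|_F^2+3\sum_ih_i\phi_i^2\ge\sum_i\big[4\theta_i^2+3h_i(\theta_i+\phi_i)^2\big]\ge4\sum_i\theta_i^2 .\qquad□$$

To finish the proof of Theorem 3, write $1-2h_i=\gamma_i+h_i$. By (5.6), Jensen's inequality and $c_{ij}\le1$, we have $y_i^2\le\sum_jh_jA_{ij}^2$. Hence

$$\sum_{i,j}(1-2h_i)(1-2h_j)A_{ij}^2\ge\sum_{i,j}\gamma_i\gamma_jA_{ij}^2+2\sum_i\gamma_iy_i^2+\sum_{i,j}h_ih_jA_{ij}^2 .$$

By Lemmas 3 and 4, $q_M-\sum_{i,j}\gamma_i\gamma_jA_{ij}^2$ is at least the sum over $i$ of

$$\begin{aligned}&h_i^2(d_i-3y_i)^2+4(1-2h_i)d_iy_i+\gamma_i(d_i-y_i)^2+2\gamma_iy_i^2\\&\qquad=h_i^2(d_i+3y_i)^2+\gamma_i\big[d_i^2+(2+4h_i)d_iy_i+3y_i^2\big].\end{aligned}$$

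The bracket is nonnegative because $(2+4h_i)^2\le100/9<12$. □

**PROOF OF THEOREM 4.** The first part of the proof uses only $h\le h_0<1/2$. The matrix $N$ is diagonally dominant [compare Horn, Horn and Duncan (1975)]:

$$N_{ii}-\sum_{j\ne i}N_{ij}=(1-h_i)(1-2h_i)\ge c .$$

Evaluating the equation $(Nw)_i=\pi_i$ at an index that maximizes $|w_i|$ gives $\max_i|w_i|\le C$. By (3.1), $\|w\|^2\le C\sum_i\pi_i^2\le Cr$. Since $\Pi M=0$,

$$\|B\|\le C,\qquad r\le\|B\|_F^2\le r+\|w\|^2\le Cr. \tag{5.7}$$

Thus $cr\le V\le Cr$. If $r\to\infty$, Lemma 1(c) gives $Q/\sqrt V\Rightarrow\mathcal N(0,1)$.

Now let $h\le h_0<1/3$, and write $\boldsymbol\sigma=(\sigma_1^2,\dots,\sigma_n^2)^T$. The matrix $D$ has nonnegative entries. By (5.7), its row sums are at most $C$ and their total is at most $Cr$. So

$$\|D\|_F^2+\|D\boldsymbol\sigma\|^2\le Cr. \tag{5.8}$$

Let $A=\mathcal G^{-1}(D)$ and $F=F^M$. Theorem 3 and (5.5) give

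$$\|A\|_F^2\le Cr,\qquad 3\|F\|_F^2=\langle A,D\rangle\le Cr. \tag{5.9}$$

By (5.4), $3F_{aabb}=D_{ab}$ for all $a,b$. In particular $F_{aaaa}=0$. Sorting the monomials of $\hat V=f_A(M\varepsilon)$ gives

$$\hat V=\sum\nolimits'D_{ab}\varepsilon_a^2\varepsilon_b^2+4\sum\nolimits'F_{aaab}\varepsilon_a^3\varepsilon_b+6\sum\nolimits'F_{aabc}\varepsilon_a^2\varepsilon_b\varepsilon_c+\sum\nolimits'F_{abcd}\varepsilon_a\varepsilon_b\varepsilon_c\varepsilon_d ,$$

where $\sum'$ runs over distinct indices. Hence $E\hat V=V$.

Put $\mu_a=E\varepsilon_a^3$, and center each square and cube in this expansion. A sum over distinct indices of products of at most four centered factors has second moment at most $C$ times the sum of its squared coefficients. This holds because terms with different index sets are orthogonal and the sixth moments are bounded. Therefore

$$\operatorname{var}\hat V\le C\big(\|F\|_F^2+\|D\boldsymbol\sigma\|^2+\|\psi\|^2+\|\Psi\|_F^2\big), \tag{5.10}$$

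where

$$\psi_b=\sum_a\mu_aF_{aaab},\qquad \Psi_{bc}=\sum_a\sigma_a^2F_{aabc}.$$

The terms of $\psi$ and $\Psi$ with coinciding indices have been absorbed into $C\|F\|_F^2$.

By (5.4), $\psi=M\tilde\psi$, where $\tilde\psi_l=\sum_kA_{kl}\,(N\operatorname{diag}(\mu)M)_{kl}$. Since $\|N\|\le1$, the columns of $N\operatorname{diag}(\mu)M$ have norm at most $C$. The Cauchy–Schwarz inequality gives $\|\psi\|^2\le C\|A\|_F^2\le Cr$.

Again by (5.4),

$$3\Psi=M\operatorname{diag}(v)M+2G,\qquad v=AN\boldsymbol\sigma,\qquad G=M\big[A\circ(M\Sigma M)\big]M .$$

The entries of $M\Sigma M$ are bounded, so $\|G\|_F^2\le Cr$. To bound $v$, compare diagonals. The diagonal of $3\Psi$ is $D\boldsymbol\sigma$, and that of $M\operatorname{diag}(v)M$ is $Nv$. By (3.1) and (5.8),

$$\|v\|\le C\|Nv\|\le C\big(\|D\boldsymbol\sigma\|+2\|G\|_F\big)\le C\sqrt r .$$

So $\|\Psi\|_F^2\le Cr$. Now (5.8)–(5.10) give $\operatorname{var}\hat V\le Cr$, which proves (4.5).

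Finally, when $s^2>0$,

$$T^0-\hat t=\frac{Q-z_\alpha\max(\hat V,0)^{1/2}}{rs^2}.$$

By Lemma 2(c), $s^2\ge1/(2L)$ with probability tending to 1. So (1.4) and (1.5) follow from (4.5) and the asymptotic normality of $Q/\sqrt V$. □

PROOF OF (4.6). Apply (4.2) with the errors $U_ie_i$. This shows that $\mathcal Tf_A=f_{A'}$, where $A'$ is $\mathcal G(A)$ with its diagonal divided by 3. Give the forms $f_A$ the squared norm $q_I=\|A\|_F^2+2\sum_iA_{ii}^2$. Then $\mathcal T$ is self-adjoint with quadratic form $q_M$.

The tensor $F^M$ is an orthogonal projection of $F^I$, so $q_M\le q_I$. Theorem 3 gives $q_M\ge(1-3h)^2q_I/3$. The Neumann series in (4.6) therefore converges at the stated rate to $\mathcal T^{-1}f_D$. This equals $f_{\mathcal G^{-1}(D)}$, because $D$ has zero diagonal. On forms $\sum_ia_ie_i^2$ the operator $\mathcal T$ acts as $N$, which gives the statement for $\hat m$. □

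**PROOF OF THEOREM 5.** Three Bernoulli trials identify only three moments of a mixing law, whereas the variance of $Q$ involves the fourth. This is the classical obstruction to unbiased estimation and to the identification of binomial mixtures [Halmos (1946), Teicher (1961)]. We must also exclude that a critical value exploits its correlation with $T^0$. For this we use a prior that makes the data asymptotically independent of $Q$.

Suppose that $\hat t$ satisfies (1.4) and (1.5). Since the sequence of parameters is arbitrary, both properties also hold under any sequence of priors. Fix $\beta_g=1/2$ for $g>r$, and regard these cells as external randomization.

In this design $\hat m=\frac12\sum_{g\le r}\sum_a(Y_{ga}-\bar Y_g)^2$, and

$$Q=\sum_{g\le r}Q_g,\qquad Q_g=\sum_{a<b}\varepsilon_{ga}\varepsilon_{gb},\qquad EQ_g=0,\qquad EQ_g^2=3\beta_g^2(1-\beta_g)^2 .$$

Put $Z=Q/\sqrt r$ and $\hat c=(rs^2\hat t-\hat m)/\sqrt r$. Then $\hat c$ is a function of the data and the randomization. We have $s^2\le1$ and $P(s^2=0)\to0$. So (1.4) and (1.5) imply

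$$P(Z>\hat c)\to\alpha,\qquad \hat c=O_P(1). \tag{5.11}$$

*The priors.* For $|\tau|\le1$, let $\nu_\tau$ give mass $\binom4j(1+(-1)^j\tau)/16$ to the point $(2+j)/8$, for $j=0,\dots,4$. A fourth difference annihilates cubic polynomials, but not quartic ones. Hence the first three moments of $\nu_\tau$ do not depend on $\tau$, while

$$v_\tau=3\int b^2(1-b)^2\,d\nu_\tau(b)$$

ranges over a nondegenerate interval of positive numbers.

For a law $\nu$ on $[1/4,3/4]$, let $q(\nu)\in\mathbf R^4$ be the probabilities of 0, 1, 2 and 3 successes in a cell whose mean is drawn from $\nu$. Then $q(\nu_\tau)$ does not depend on $\tau$. The vectors $q$ of four distinct point masses are linearly independent. We can therefore choose a random law $\nu'$ on four points such that $q(\nu')$ has a continuous density $\rho$ with respect to the uniform distribution on the probability simplex. We take the support of $\rho$ to lie in the interior of the simplex.

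Let $l=\lceil r^{3/4}\rceil$, and choose a uniformly random set $\mathcal I$ of $l$ among the first $r$ cells. Draw $\nu'$. Then draw the $\beta_g$ independently, from $\nu'$ for $g\in\mathcal I$ and from $\nu_\tau$ for the other $g\le r$.

*Asymptotic independence.* Let $\mathbf k\in\mathbf Z^4$ count the cells $g\le r$ with 0, 1, 2 and 3 successes. Write $\mathbf k=\mathbf k'+\mathbf k''$ and $Z=Z'+Z''$ for the contributions of $\mathcal I$ and its complement. Then $\mathbf k'$ is independent of $(\mathbf k'',Z'')$, and

$$EZ'^2\le l/r\to0,\qquad Z''\Rightarrow\mathcal N(0,v_\tau),\qquad \mathbf k''=\mathbf k_0+O_P(\sqrt r).$$

Here $\mathbf k_0$ is a nonrandom vector of nonnegative integers with sum $r-l$. It does not depend on $\tau$.

For a vector $k$ of four nonnegative integers with sum $l$, the Dirichlet integral gives

$$P(\mathbf k'=k)=\binom{l+3}{3}^{-1}E\rho(\Delta_k)=\binom{l+3}{3}^{-1}\big(\rho(k/l)+o(1)\big),$$

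uniformly in $k$. Here $\Delta_k$ is Dirichlet distributed with parameters $k_j+1$. Extend $\rho$ by zero outside the simplex. By its uniform continuity, adding to $\mathbf k'$ an integer vector with sum zero and length at most $r^{2/3}=o(l)$ changes its law by $o(1)$ in total variation, uniformly over such vectors. Conditioning on $(\mathbf k'',Z'')$, we conclude that

$$\big\|\mathscr L(\mathbf k,Z'')-\mathscr L(\mathbf k'+\mathbf k_0)\otimes\mathscr L(Z'')\big\|_{TV}\to0. \tag{5.12}$$

The joint law of $(\mathcal I,\beta,\mathbf Y)$ is invariant under permutations of the first $r$ cells and under permutations within these cells. These permutations leave $\mathbf k$ and $Z''$ unchanged, and they act transitively on the binary arrays with given counts. So, given $(\mathbf k,Z'')$, the data in these cells are uniform on the arrays with counts $\mathbf k$.

Thus $\hat c$ is generated from $\mathbf k$ by a Markov kernel that depends neither on $Z''$ nor on $\tau$. Apply this kernel to (5.12). Up to $o(1)$ in total variation, $\hat c$ is then independent of $Z''$ and has a law that does not depend on $\tau$.

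*Conclusion.* By (5.11), this law converges along a subsequence to the law of a finite random variable $c_\infty$. Along the same subsequence, for every $\tau$, the pair $(Z,\hat c)$ converges in law to $(\sqrt{v_\tau}\,\xi,c_\infty)$, with an independent standard normal $\xi$. Hence the function

$$\Lambda(v)=P(\sqrt v\,\xi>c_\infty)=\int P(c_\infty<x)\,v^{-1/2}\Phi'(x/\sqrt v)\,dx$$

equals $\alpha$ on an interval. The integral is holomorphic for $\operatorname{Re}v>0$, so $\Lambda(v)=\alpha$ for all $v>0$. But $\Lambda(v)\to1/2$ as $v\to\infty$. This contradicts $\alpha\ne1/2$. □
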